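\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nmax}[1]{\|#1\|_{\max}}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}
\newcommand{\oB}{\overline{B}}
\newcommand{\om}{\overline{m}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oS}{\overline{\Sigma}}

\title{A short proof of the first and second order firing asymptotics for neuronal networks with community structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary network of $n$ binary neurons that interact linearly, with signed weights of order $n^{-1}$, along a directed Stochastic Block Model. Under a weak-interaction condition, Coelho, Figueiredo, Iacobelli, Ost and Pinto obtained high-probability entrywise approximations of (i) the firing means and variances, with error of order $\sqrt{\log(n)/n}$, and of (ii) the off-diagonal synchronous covariances and (iii) the lagged covariances, with error of order $\sqrt{\log(n)/n^3}$. We give a short, self-contained proof of these results under the same condition. We substitute the approximations into the Yule--Walker equations and bound the residuals by Hoeffding's inequality. One contraction inequality then gives (ii) and (iii) together, simultaneously for all lags and with an explicit constant. We also correct the explicit constant originally stated in (i), which can fail when one community is very small.
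\end{abstract}

\section{Introduction}

\subsection{Model and problem statement}

This paper concerns the neuron-firing model with communities introduced by Coelho, Figueiredo, Iacobelli, Ost and Pinto \cite{CFIOP}. There are $n$ neurons, divided into $k$ communities. One first draws an \emph{interaction matrix} $A$ with independent entries of order $n^{-1}$, where the law of $A_{ij}$ depends on the communities of $i$ and $j$. Given $A$, the spikes form a stationary Markov chain $(X_t)_{t\ge0}$ on $\{0,1\}^n$, in which neuron $i$ fires at time $t+1$ with probability $\lambda+(A^\top X_t)_i$.

The mean vector $m$, the vector of variances $v$ and the $t$-lagged covariance matrices $\Sigma^{(t)}$ of this chain are functions of $A$. The main results of \cite{CFIOP} approximate them entry by entry. Most of the work there goes into the covariances, which are studied through the resolvent of an $n^2\times n^2$ random matrix.

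\medskip
\noindent\emph{Problem statement.} Can these approximations be verified directly from the equations that the statistics satisfy, without solving those equations?

\subsection{Overview of the main results}

We work throughout under the assumption of \cite{CFIOP}: the expected total absolute weight received by each neuron is less than $\min\{\lambda,1-\lambda\}$. This is Condition \eqref{eq:cond} below. The approximations $\om$, $\ov$ and $\oS^{(t)}$ are also those of \cite{CFIOP}, and are defined in Section \ref{sec:main}. Let $R$ be the largest interaction intensity, so that $|A_{ij}|\le R/n$.

Theorem \ref{thm:mean} bounds $m-\om$ and $v-\ov$. Theorem \ref{thm:cov} states that, with probability at least $1-\delta-ne^{-Cn}$ for an explicit $C>0$,
\[
\big|\Sigma^{(t)}_{ij}-\oS^{(t)}_{ij}\big|<10R^2\sqrt{\frac{\log(2n/\delta)}{n^3}}
\qquad\text{for all $t\ge0$ and all $i,j$, with $i\ne j$ if $t=0$.}
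\]
This contains both \cite[Theorem 3.2]{CFIOP} and \cite[Theorem 3.3]{CFIOP}.

The proof rests on two observations. First, with $B=A^\top$, the covariances satisfy
\[
\Sigma^{(t+1)}=B\Sigma^{(t)},\qquad \Sigma^{(0)}_{ij}=(\Sigma^{(1)}B^\top)_{ij}\quad(i\neq j).
\]
If we substitute the approximations into these equations, every entry of every residual is a centered sum of $n$ independent terms of order $n^{-2}$. For the second equation, the centering is exactly the Stein equation that defines $\oS^{(0)}$. Second, with high probability, multiplication by $B$ at least halves the max norm. The largest error over all lags is then at most half of itself, plus the residuals and a term coming from the variances.

This removes the vectorization and the resolvent expansion of \cite[Proposition 2.2 and Appendix B]{CFIOP}. It also removes the computation of the powers of the expected $n^2\times n^2$ matrix \cite[Lemma D.3]{CFIOP}, the perturbation analysis of an $n$-dependent Stein equation \cite[Proposition B.1]{CFIOP}, and the separate treatment of positive lags \cite[Appendix C]{CFIOP}. Apart from elementary facts, the proofs of the two theorems use only Hoeffding's inequality.

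One statement of \cite{CFIOP} needs a correction. The explicit constant in \cite[Theorem 3.1 and Corollary 3.1]{CFIOP} contains the factor $k\sqrt{\alpha_{\min}}$, where $\alpha_{\min}$ is the proportion of neurons in the smallest community. Proposition \ref{prop:counter} shows that this bound is false in general. We prove it with that factor replaced by $1$, which implies the original bound whenever $\alpha_{\min}\ge k^{-2}$.

\subsection{Related work}

The model, the approximations and the rates are due to \cite{CFIOP}. A related model on a directed Erd\H{o}s--R\'enyi graph was introduced by Chevallier, L\"ocherbach and Ost \cite{CLO}. For that model, Chevallier and Ost \cite[Theorem 2.1]{CO} approximate the $1$-lagged covariance at the same rate. Their proof also uses vectorization and Kronecker products. Max-norm estimates and Hoeffding's inequality appear in both \cite{CO} and \cite{CFIOP}. Our proof for the mean is that of \cite{CFIOP} in condensed form, with Hoeffding's inequality applied to a whole row at once. Our contribution is the argument for the covariances.

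The moment equations that we use are of Yule--Walker type. Such equations are classical for vector autoregressions; see Jentsch and Reichmann \cite{JR} for binary processes, and \cite{CO,CFIOP} for the models above. Bounding an error by a residual and a stability estimate is also a standard device. It is familiar from the contraction mapping theorem and from numerical analysis \cite{LR}.

Autoregressions on block models have been studied from other angles. Khabou, Marks, Corneck and Cohen \cite{KMCC} prove a mean-field approximation for Poisson autoregressions. They point out that the centered interaction matrix is not small in the row-sum norm, and they apply it to a deterministic vector before taking norms \cite[Section 3.2]{KMCC}. We take the same precaution. Martin, Agterberg, Cucuringu, Luati and Sanna Passino \cite{MACLS} recover the communities of a Gaussian autoregression from its sample covariance matrix by spectral methods.

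\subsection{Outline of the paper}

Section \ref{sec:model} defines the chain for a fixed interaction matrix and records its moment equations. Section \ref{sec:random} introduces the random environment, states the two theorems and relates them to the statements of \cite{CFIOP}. The theorems are proved in Appendices \ref{app:mean} and \ref{app:cov}, and the auxiliary results in Appendix \ref{app:aux}. Appendix \ref{app:const} compares the constants and is not needed for the theorems.

\section{Neuron-firing model with communities}\label{sec:model}

\subsection{The model on a fixed environment}

Let $C_1,\dots,C_k$ be a partition of $[n]=\{1,\dots,n\}$ into nonempty communities, and let $\alpha_b=|C_b|/n$. Fix a spontaneous firing rate $\lambda\in[0,1]$ and positive intensities $\mu_1,\dots,\mu_k,\mu_{\nsim}$, the largest of which is denoted by $R$. Put $\mu_{aa}=\mu_a$, and $\mu_{ab}=\mu_{\nsim}$ for $a\ne b$. An \emph{environment} consists of edge indicators $\Theta\in\{0,1\}^{n\times n}$ and signs $H\in\{-1,1\}^{n\times n}$. It determines the matrices
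\[
A_{ij}=\frac{\mu_{ab}}{n}\,\Theta_{ij}H_{ij}\quad(i\in C_a,\ j\in C_b),\qquad B=A^\top .
\]
Given $X_0,\dots,X_t$, the coordinates of $X_{t+1}\in\{0,1\}^n$ are independent, with
\begin{equation}\label{eq:dyn}
\Ex_B[X_{t+1}\mid X_0,\dots,X_t]=\lambda\one_n+BX_t .
\end{equation}
Here $\Ex_B$ is the expectation for the chain in the fixed environment, and $\one_n$ is the all-ones vector.

The environment is \emph{admissible} if
\[
\max_i\sum_j|B_{ij}|<\lambda_*:=\min\{\lambda,1-\lambda\}.
\]
In this case all firing probabilities lie in $(0,1)$, so the chain has a unique stationary law, which we take as the law of $X_0$. For other environments we truncate the firing probabilities to $[0,1]$ and take any stationary law; this choice plays no role. The statistics of interest are
\[
m=\Ex_B[X_0],\qquad \Sigma^{(t)}=\Ex_B\big[(X_t-m)(X_0-m)^\top\big],\qquad v_i=\Sigma^{(0)}_{ii}=m_i(1-m_i).
\]

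\medskip
\noindent\emph{General notation.} We write $\vee$ for the maximum and $\ninf{w}=\max_i|w_i|$ for a vector $w$. For a square matrix $U$, let $\nmax{U}=\max_{i,j}|U_{ij}|$ and $\ninf{U}=\max_i\sum_j|U_{ij}|$, and let $d_0(U)$ be $U$ with its diagonal set to zero. The triangle inequality gives
\begin{equation}\label{eq:norms}
\ninf{Uw}\le\ninf{U}\ninf{w},\qquad \nmax{UY}\vee\nmax{YU^\top}\le\ninf{U}\nmax{Y}.
\end{equation}
Every environment has $\nmax{B}\le R/n$, and every admissible one has $\ninf{B}<1/2$.

\subsection{Auxiliary results}

The following identities are all that we need to know about the chain. They are proved in Appendix \ref{app:aux}.

\begin{proposition}[Moment equations]\label{prop:moments}
For every admissible environment and every $t\ge0$,
\[
m=\lambda\one_n+Bm,\qquad \Sigma^{(t+1)}=B\Sigma^{(t)},\qquad d_0(\Sigma^{(0)})=d_0(\Sigma^{(1)}B^\top).
\]
\end{proposition}

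We also recall Hoeffding's inequality \cite[Theorem 2]{Hoeffding}. Let $Z$ be a sum of $n$ independent random variables taking values in intervals of lengths $L_1,\dots,L_n$. Then
\[
\Prob(Z-\Ex Z\ge z)\le\exp\Big(-2z^2\Big/\sum_\ell L_\ell^2\Big),\qquad z>0.
\]
In particular, if every summand is at most $c/n$ in absolute value, where $c>0$, then
\begin{equation}\label{eq:hoeff}
\Prob\big(|Z-\Ex Z|\ge c\sqrt{2x/n}\big)\le 2e^{-x},\qquad x>0.
\end{equation}

\section{The model on a random environment}\label{sec:random}

Fix $p_1,\dots,p_k,q,\beta\in[0,1]$. Put $p_{aa}=p_a$, and $p_{ab}=q$ for $a\ne b$. From now on all the entries of $\Theta$ and $H$, including the diagonal ones, are independent, with
\[
\Prob(\Theta_{ij}=1)=p_{ab}\quad(i\in C_a,\ j\in C_b),\qquad \Prob(H_{ij}=1)=\beta .
\]
The symbols $\Prob$ and $\Ex$ refer to the environment, and $\oB=\Ex[B]$. As in \cite{CFIOP}, we assume that
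\begin{equation}\label{eq:cond}
M:=\max_{a\in[k]}\sum_{b\in[k]}\mu_{ab}\,p_{ab}\,\alpha_b<\lambda_* .
\end{equation}
Let $\mathcal E$ be the event that the environment is admissible.

\begin{lemma}\label{lem:adm}
Under \eqref{eq:cond}, $\Prob(\mathcal E^c)\le ne^{-Cn}$, where $C=2(\lambda_*-M)^2/\max_a\sum_b\alpha_b\mu_{ab}^2$.
\end{lemma}

This value of $C$ is the one produced by the proof of \cite[Lemma 3.1]{CFIOP}, and we keep it throughout. Lemma \ref{lem:adm} is proved in Appendix \ref{app:aux}.

\subsection{Main results}\label{sec:main}

We first define the approximations. Let $W$ be the $k\times k$ matrix with entries $W_{ab}=(2\beta-1)\mu_{ab}\,p_{ab}\,\alpha_b$. Since $\ninf{W}\le M<1/2$, we may set
\[
\zeta=(I_k-W)^{-1}\one_k,\qquad \xi_b=\lambda\zeta_b(1-\lambda\zeta_b),\qquad D=\operatorname{diag}(\xi_1/\alpha_1,\dots,\xi_k/\alpha_k).
\]
By \eqref{eq:norms}, the right-hand side of the Stein equation
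\begin{equation}\label{eq:stein}
\Psi=W(D+\Psi)W^\top
\end{equation}
is a contraction in $\Psi$ for the max norm. The equation therefore has a unique solution, $\Psi=\sum_{u\ge1}W^uD(W^\top)^u$. For $i\in C_a$, $j\in C_b$ and $t\ge0$, define
\[
\om_i=\lambda\zeta_a,\qquad \ov_i=\xi_a,\qquad (S_t)_{ij}=\frac1n(W^t\Psi)_{ab}.
\]
With $V=\operatorname{diag}(\ov)$, the covariance approximations of \cite{CFIOP} are
\[
\oS^{(0)}=S_0,\qquad \oS^{(t)}=B^tV+S_t\quad(t\ge1).
\]
The next lemma, also proved in Appendix \ref{app:aux}, is the averaged counterpart of Proposition \ref{prop:moments}.

\begin{lemma}\label{lem:avg}
Under \eqref{eq:cond}, for every $t\ge 0$,
\[
\om=\lambda\one_n+\oB\om,\qquad S_{t+1}=\oB S_t,\qquad S_0=(\oB V+S_1)\oB^\top .
\]
Moreover, $0<\om_i<1$ and $0<\ov_i\le1/4$ for all $i$, and $\nmax{S_t}\le 2^{-t}R/(6n)$.
\end{lemma}

The first theorem treats the means and variances. Its proof is in Appendix \ref{app:mean}.

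\begin{theorem}\label{thm:mean}
Assume \eqref{eq:cond}. For all $n\ge k$ and $\delta\in(0,1]$,
\[
\Prob\bigg(\ninf{m-\om}\vee\ninf{v-\ov}\ge 2\lambda\ninf{\zeta}R\sqrt{\frac{2\log(2n/\delta)}{n}}\bigg)\le\delta+ne^{-Cn}.
\]
\end{theorem}

The second theorem treats all the covariances at once. Its proof is in Appendix \ref{app:cov}.

\begin{theorem}\label{thm:cov}
Assume \eqref{eq:cond}, and let
\[
\Delta=\nmax{d_0(\Sigma^{(0)}-\oS^{(0)})}\vee\sup_{t\ge1}\nmax{\Sigma^{(t)}-\oS^{(t)}}.
\]
For all $n\ge k$ and $\delta\in(0,1]$,
\[
\Prob\bigg(\Delta\ge 10R^2\sqrt{\frac{\log(2n/\delta)}{n^3}}\bigg)\le\delta+ne^{-Cn}.
\]
\end{theorem}

\subsection{Consequences for the original statements}

The bounds in \cite{CFIOP} are written in a slightly different form, which we now recover. Both results of this subsection are proved in Appendix \ref{app:const}.

\begin{corollary}\label{cor:orig}
Assume \eqref{eq:cond}. For all $n\ge k$ and $\delta\in(0,1]$,
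\begin{equation}\label{eq:origcov}
\Prob\bigg(\Delta\ge K\sqrt{\frac{\log(n/\delta)}{n^3}}\bigg)\le\delta+2ne^{-Cn},
\end{equation}
with $K=10R^2\sqrt{1+e^C}$. If $n\ge2$, one may take $K=15R^2$. Furthermore, for every $\gamma\ge k^{-2}$,
\begin{equation}\label{eq:origmean}
\Prob\bigg(\ninf{m-\om}\ge 2k\lambda\ninf{\zeta}R\sqrt{\frac{2\gamma\log(2kn/\delta)}{n}}\bigg)\le\delta+2ne^{-Cn},
\end{equation}
and the same bound holds for $\ninf{v-\ov}$.
\end{corollary}

Inequality \eqref{eq:origcov} gives \cite[Theorems 3.2 and 3.3]{CFIOP} exactly as stated there. In \cite[Theorem 3.1 and Corollary 3.1]{CFIOP}, inequality \eqref{eq:origmean} is stated with $\gamma=\alpha_{\min}:=\min_b\alpha_b$. The proof there bounds $|C_b|$ from above by $\alpha_{\min}n$, so what it establishes is the case $\gamma=\max_b\alpha_b$. Corollary \ref{cor:orig} always covers that case, since $\max_b\alpha_b\ge1/k$. The version with $\alpha_{\min}$ does not hold in general.

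\begin{proposition}\label{prop:counter}
There are fixed parameters satisfying \eqref{eq:cond}, with $k=2$, for which the probability in \eqref{eq:origmean} with $\gamma=\alpha_{\min}$ and $\delta=1/2$ tends to $1$ as $n\to\infty$. The same is true with $\ninf{v-\ov}$ in place of $\ninf{m-\om}$.
\end{proposition}

\begin{remark}
The bound on the term $R_3$ in \cite[Appendix C]{CFIOP} uses that $\ninf{B-\oB}$ is of order $\sqrt{\log(n/\delta)/n}$. This norm need not tend to zero: if $\beta=1$, all intensities equal $R$ and all edge probabilities equal $1/2$, then it is identically $R/2$. Our proof does not use that estimate, and it confirms the statement of \cite[Theorem 3.3]{CFIOP}.
\end{remark}

\appendix

\section{Approximation of the mean and variance}\label{app:mean}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Let $r=B\om-\oB\om$. On $\mathcal E$, the first identities of Proposition \ref{prop:moments} and Lemma \ref{lem:avg} give
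\begin{equation}\label{eq:meanerr}
m-\om=B(m-\om)+r .
\end{equation}
Since $\ninf{B}<1/2$ and $y\mapsto y(1-y)$ is $1$-Lipschitz on $[0,1]$, it follows that
\begin{equation}\label{eq:meanbound}
\ninf{v-\ov}\le\ninf{m-\om}\le2\ninf{r}\qquad\text{on }\mathcal E.
\end{equation}
The sum $(B\om)_i=\sum_\ell B_{i\ell}\om_\ell$ has independent terms bounded by $R\ninf{\om}/n$. By \eqref{eq:hoeff} and a union bound,
\begin{equation}\label{eq:r}
\Prob\big(\ninf{r}\ge R\ninf{\om}\sqrt{2x/n}\big)\le2ne^{-x},\qquad x>0.
\end{equation}
Take $x=\log(2n/\delta)$, note that $\ninf{\om}=\lambda\ninf{\zeta}$, and apply Lemma \ref{lem:adm}.
\end{proof}

\section{Approximation of the synchronous and lagged covariances}\label{app:cov}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
For $t\ge0$, define the errors $E_t$ and the residuals $F_t$ and $G$ by
\[
E_t=\Sigma^{(t)}-B^tV-S_t,\qquad F_t=BS_t-S_{t+1},\qquad G=d_0\big((BV+S_1)B^\top-S_0\big).
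\]
Then $\Delta=\nmax{d_0(E_0)}\vee\sup_{t\ge1}\nmax{E_t}$. Put $\rho=\nmax{G}\vee\sup_{t\ge0}\nmax{F_t}$.

\medskip
\noindent\emph{Step 1: the residuals control the errors.}
We work on $\mathcal E$. There $\Delta$ is finite, because $\nmax{E_t}\le\frac14+\frac14+\frac{R}{6n}$ for every $t$. In terms of the errors, Proposition \ref{prop:moments} reads
\[
d_0(E_0)=d_0(E_1B^\top)+G,\qquad E_{t+1}=BE_t+F_t\quad(t\ge0).
\]
By \eqref{eq:norms}, the matrices $E_1B^\top$, $B\,d_0(E_0)$ and $BE_t$ for $t\ge1$ all have max norm at most $\Delta/2$. It remains to bound the contribution of the diagonal of $E_0$ to $BE_0$. By \eqref{eq:meanbound} and Lemma \ref{lem:avg}, its $(i,j)$ entry satisfies
\[
|B_{ij}(E_0)_{jj}|\le\frac Rn\,\big|v_j-\ov_j-(S_0)_{jj}\big|\le\frac Rn\Big(2\ninf{r}+\frac{R}{6n}\Big).
\]
Hence $\Delta\le\frac12\Delta+\rho+\frac Rn\big(2\ninf{r}+\frac R{6n}\big)$, that is,
\begin{equation}\label{eq:key}
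\Delta\le2\rho+\frac{4R}{n}\ninf{r}+\frac{R^2}{3n^2}\qquad\text{on }\mathcal E.
\end{equation}

\medskip
\noindent\emph{Step 2: the residuals are small.}
In this step we do not condition on $\mathcal E$. Let
\[
x=2\log(2n/\delta),\qquad \varepsilon=\sqrt{2x/n},\qquad c=R^2/(3n).
\]
For $i\ne j$,
\[
G_{ij}=\sum_{\ell\in[n]}\big(B_{i\ell}\ov_\ell+(S_1)_{i\ell}\big)B_{j\ell}-(S_0)_{ij}.
\]
The summands involve distinct columns of $B$, so they are independent. Each is bounded in absolute value by $(\frac R{4n}+\frac R{12n})\frac Rn=c/n$. Since $B_{i\ell}$ and $B_{j\ell}$ are independent, the sum has expectation $((\oB V+S_1)\oB^\top)_{ij}$, which equals $(S_0)_{ij}$ by Lemma \ref{lem:avg}. Thus \eqref{eq:hoeff} gives $\Prob(|G_{ij}|\ge c\varepsilon)\le2e^{-x}$.

For all $i,j$ and $t\ge0$,
\[
(F_t)_{ij}=\sum_{\ell\in[n]}B_{i\ell}(S_t)_{\ell j}-(S_{t+1})_{ij}.
\]
The summands are again independent. By Lemma \ref{lem:avg}, they are bounded by $2^{-t-1}c/n$ and their sum has expectation $(S_{t+1})_{ij}$. Applying \eqref{eq:hoeff} with $2^{-t-1}c$ and $4^{t+1}x$ in place of $c$ and $x$, we get $\Prob(|(F_t)_{ij}|\ge c\varepsilon)\le2\exp(-4^{t+1}x)$.

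We combine these bounds with \eqref{eq:r}, using $\ninf{\om}<1$ and $e^{-x}\le1/4$. They show that $\ninf{r}\le R\varepsilon$ and $\rho\le c\varepsilon$ outside an event of probability at most
\[
2ne^{-x}+2n(n-1)e^{-x}+2n^2\sum_{t\ge0}\exp(-4^{t+1}x)\le4n^2e^{-x}=\delta^2\le\delta .
\]
When these two inequalities hold and $\mathcal E$ occurs, \eqref{eq:key} and $1/n<\varepsilon$ yield
\[
\Delta<\Big(\frac23+4+\frac13\Big)\frac{R^2\varepsilon}{n}=10R^2\sqrt{\frac{\log(2n/\delta)}{n^3}} .
\]
Lemma \ref{lem:adm} completes the proof.
\end{proof}

\section{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Taking expectations in \eqref{eq:dyn} gives the first identity, by stationarity. So $Y_t=X_t-m$ satisfies $\Ex_B[Y_{t+1}\mid X_0,\dots,X_t]=BY_t$. Multiplying by $Y_0^\top$ and taking expectations gives the second identity. For $i\ne j$, stationarity and conditional independence give
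\[
\Sigma^{(0)}_{ij}=\Ex_B[(Y_1)_i(Y_1)_j]=\Ex_B[(BY_0)_i(BY_0)_j]=(B\Sigma^{(0)}B^\top)_{ij}=(\Sigma^{(1)}B^\top)_{ij}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:adm}]
For $i\in C_a$, the sum $\sum_j|B_{ij}|$ has expectation at most $M$. Its terms are independent, and the $\alpha_bn$ terms with $j\in C_b$ lie in $[0,\mu_{ab}/n]$. By Hoeffding's inequality, the sum is at least $\lambda_*$ with probability at most $e^{-Cn}$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
For $i\in C_a$ and $j\in C_b$ we have $\oB_{ij}=W_{ab}/|C_b|$. Therefore, if a vector takes the value $w_b$ on each $C_b$, its image under $\oB$ takes the value $(Ww)_a$ on each $C_a$. Applied to $\om$, this rule gives the first identity, because $\zeta=\one_k+W\zeta$. Applied to the columns of $S_t$, it gives the second. Next, the entries of $\oB V+S_1$ on $C_a\times C_b$ equal $(W(D+\Psi))_{ab}/n$. Applying the rule to the rows of this matrix and using \eqref{eq:stein}, we obtain the third identity.

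For the bounds, note that $\ninf{\oB}\le M<\lambda_*\le 1/2$ and $\nmax{\oB}\le R/n$. The first identity gives $\ninf{\om}\le\lambda/(1-M)<1$, and then $\om_i\ge\lambda-M>0$. Hence $\ov_i=\om_i(1-\om_i)\in(0,1/4]$. By \eqref{eq:norms}, the other two identities give
\[
\nmax{S_{t+1}}\le\frac12\nmax{S_t},\qquad \nmax{S_0}\le\frac12\Big(\frac R{4n}+\frac12\nmax{S_0}\Big).
\]
Thus $\nmax{S_t}\le2^{-t}R/(6n)$.
\end{proof}

\section{A remark on the constants}\label{app:const}

\begin{proof}[Proof of Corollary \ref{cor:orig}]
If $n\ge2$, then $\log(2n/\delta)\le2\log(n/\delta)$, so Theorem \ref{thm:cov} gives \eqref{eq:origcov} for every $K\ge10\sqrt2R^2$. If $n=1$, there is nothing to prove unless $\delta<1-2e^{-C}$. In that case $\log(1/\delta)\ge1-\delta>2e^{-C}$, so $\log(2/\delta)\le(1+e^C)\log(1/\delta)$ and Theorem \ref{thm:cov} applies again. Finally, when $k^2\gamma\ge1$, the threshold in \eqref{eq:origmean} is at least the threshold in Theorem \ref{thm:mean}.
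\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\alpha_1=10^{-6}$ and $\alpha_2=1-\alpha_1$, and let $n$ run through the multiples of $10^6$. Take $\lambda=1/2$, $\beta=1$, all intensities equal to $1/4$ and all edge probabilities equal to $1/2$. Then $M=1/8$ and $\om_i=4/7$ for all $i$. Every environment has $\ninf{B}\le1/4$ and is therefore admissible. The vector $r$ in \eqref{eq:meanerr} has entries $r_i=(N_i-n/2)/(7n)$, where the in-degrees $N_i=\sum_j\Theta_{ji}$ are independent $\mathrm{Bin}(n,1/2)$ variables.

The de Moivre--Laplace local limit theorem \cite[Chapter VII]{Feller} states that
\[
\Prob(N_i=n/2+s)\sim\sqrt{2/(\pi n)}\,e^{-2s^2/n}
\]
for even $n\to\infty$ and integers $s=o(n^{2/3})$. For $s=\lceil\frac14\sqrt{n\log n}\,\rceil$, this probability is of order $n^{-5/8}$. So, with probability tending to $1$, some $N_i$ equals $n/2+s$, and then $\ninf{r}\ge\frac1{28}\sqrt{\log(n)/n}$.

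By \eqref{eq:meanerr}, $\ninf{r}\le\frac54\ninf{m-\om}$. The entries of $B$ are nonnegative, so $m_i\ge1/2$ and
\[
|v_i-\ov_i|=|m_i-\om_i|\,(m_i+\om_i-1)\ge\tfrac1{14}|m_i-\om_i|.
\]
Hence, with probability tending to $1$, both $\ninf{m-\om}$ and $\ninf{v-\ov}$ are at least $\frac1{490}\sqrt{\log(n)/n}$. With $\gamma=10^{-6}$ and $\delta=1/2$, the threshold in \eqref{eq:origmean} is
\[
\frac{4\sqrt2}{7000}\sqrt{\frac{\log(8n)}{n}}<\frac1{1000}\sqrt{\frac{\log(8n)}{n}},
\]
which is below $\frac1{490}\sqrt{\log(n)/n}$ for all large $n$.
\end{proof}

\end{document}
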